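# Bicriteria Hardness of Sparse Spanners up to Logarithmic Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every graph on $n$ vertices has a $k$-spanner with $\mathcal O(n^{1+2/k})$ edges, and a greedy algorithm finds one. We ask whether an efficient algorithm can do substantially better if the graph is promised to contain a spanner of linear size and constant stretch.

For large stretch the answer is negative unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $\epsilon\in(0,1)$ there are constants $\sigma,\alpha>0$ such that, for $(\log n)^\epsilon\le k\le\alpha\log n$, it is NP-hard under randomized reductions to distinguish unweighted graphs that have a $\sigma$-spanner with at most $2n$ edges from those in which every $k$-spanner has more than $n^{1+\alpha/k}$ edges. In this range the greedy bound is therefore optimal up to the constant in the exponent, even under the promise. The same holds down to constant $k$ if the sliding scale conjecture is true.

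The reduction uses translates of a graph under a matrix group to simulate edges that have a length but almost no cost. As an application, we obtain the corresponding trade-off between connection cost and delay cost for the uniform cost-distance problem with many roots.

## 1 Introduction

A communication network should be cheap to build, and it should contain short paths. If all paths start at one root and delays are proportional to costs, both goals can be met within constant factors by shallow-light trees [17]. This also gives a constant factor for the *uniform cost-distance Steiner tree problem* [21], which minimizes the cost of the tree plus a weighted sum of its root-sink distances. Khazraei and Held [16] showed that an algorithm gains by looking at the weights of the given instance. They lowered the factor from 2.87 to 2.39, and later work reached 2.05 [13] and 2.041 [23].

When every vertex is a root, spanners [22] take the place of shallow-light trees. Let $G$ be a connected, undirected and unweighted graph on $n$ vertices. A set $A\subseteq E(G)$ is a *$k$-spanner*, or a spanner of *stretch* $k$, if

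$$\operatorname{dist}_A(v,w)\le k\qquad\text{for all }\{v,w\}\in E(G).\tag{1}$$

The greedy algorithm [2] finds a $k$-spanner with $\mathcal O(n^{1+2/k})$ edges. In particular, it achieves linear size at stretch $\mathcal O(\log n)$. Graphs of large girth show that $n^{1+\Omega(1/k)}$ edges can be necessary, but these graphs contain no better spanner. They leave open whether an algorithm can gain on instances that do contain one.

The *minimum $k$-spanner problem* asks for a $k$-spanner with the fewest edges. For $k=2$, its approximation threshold is $\Theta(\log n)$ [19, 18]. For $k\ge3$, Dinitz, Kortsarz and Raz [9] excluded a factor of $2^{(\log n)^{1-\epsilon}/k}$, assuming that NP has no randomized quasi-polynomial algorithms. Weighted, directed and client-server variants are treated in [12].

The bounds in [18, 9] compare the algorithm with the optimum for the same stretch. We are not aware of an earlier lower bound for this problem that survives a relaxation of the stretch by an arbitrary constant factor. Such bicriteria bounds are needed once path lengths appear in the objective function, as they do in cost-distance and buy-at-bulk problems. For uniform buy-at-bulk with arbitrary terminal pairs, Andrews [3] proved a lower bound of $\Omega((\log n)^{1/4-\epsilon})$, again under a quasi-polynomial assumption. A logarithmic factor is achievable even in the non-uniform case [15].

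### 1.1 Our Contribution

We show that the promise of an almost ideal spanner is of little help. Fix $\epsilon\in(0,1)$. There are constants $\sigma,\alpha>0$ such that, for $(\log n)^\epsilon\le k\le\alpha\log n$, the following two cases are NP-hard to distinguish under randomized reductions (Theorem 2):

- $G$ has a $\sigma$-spanner with at most $2n$ edges.
- Every $k$-spanner of $G$ has more than $n^{1+\alpha/k}$ edges.

Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, in this range and up to constant factors, the best approximation factor for the minimum $k$-spanner problem is $n^{\Theta(1/k)}$. This remains true if the algorithm only has to compete with spanners of the constant stretch $\sigma$. Moreover, an algorithm that returns $\mathcal O(n)$ edges cannot guarantee stretch $o(\log n)$ under the promise.

For $k<(\log n)^\epsilon$ we obtain a size gap of $2^{\Omega((\log n)^{1-\epsilon})}$. In this range we get the gap $n^{\Omega(1/k)}$ only for $k\ge\sigma$ and under the sliding scale conjecture [4]. The constant $\sigma$ is large, and we do not optimize it.

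The main obstacle is that every edge of an unweighted graph costs as much as it is long. A reduction needs many auxiliary edges, which should be long enough to prevent shortcuts and cheap enough not to affect the optimum. We superimpose many copies of one graph so that each auxiliary edge is shared by many copies, while the other edges are not shared at all. We then prove that a short path gains nothing by moving between copies.

Section 2 proves hardness for a propagation problem in hypergraphs of large girth. Section 3 translates it into a spanner problem with free auxiliary paths, and Section 4 describes the superposition. The main theorem follows in Section 5. In Section 6 we return to the uniform cost-distance problem. All logarithms have base two.

## 2 Hardness of propagation in hypergraphs of large girth

A *hypergraph* consists of a set $P$ of *points* and a family of subsets of $P$ of size at least two, which we call *circuits*. It has *girth greater than $k$* if its bipartite incidence graph has no cycle of length at most $2k$.

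A circuit *adds* a point $p$ to a set $S\subseteq P$ if $p$ is its only point outside $S$. A *round* extends $S$ by all points that some circuit adds to it. The *closure* $\operatorname{cl}(S)$ is the set obtained by repeating rounds until nothing changes.

We start from the following PCP theorem.

**Theorem 1** ([10], see also [11, Section 1]). *For every $\beta\in(0,1)$ there are an integer $d\ge2$ and a polynomial-time algorithm with the following properties. Its input is a 3-SAT formula $\phi$ of size $\nu$ and a number $\delta$ with $2^{-(\log\nu)^\beta}\le\delta\le\frac12$. Its output is a system of $J\le\nu^d$ constraints, each on $d$ distinct variables, over an alphabet $\Sigma$ with $|\Sigma|\le\delta^{-d}$. If $\phi$ is satisfiable, some assignment satisfies all constraints. Otherwise, no assignment satisfies more than $\delta J$ of them.*

One constant $d$ serves for all three bounds because constraints can be padded with dummy variables. Let $\deg(x)\ge1$ be the number of constraints containing the variable $x$. We fix $\beta$ and define the constants

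$$u:=5d^3+3,\qquad m:=u+11,\qquad s:=dm+1,\qquad\gamma_0:=\max\{2^{16},s\}.$$

The construction has two integer parameters, a stretch $k\ge1$ and a gap $\gamma\ge\gamma_0$. We call $\gamma$ *admissible* if Theorem 1 applies with $\delta:=\gamma^{-5d}$. We assume this, apply the theorem, and set

$$\mu:=\gamma^u,\qquad\lambda:=\gamma\mu,\qquad N:=J\lambda^{4k},\qquad B:=dNJ.$$

For every variable $x$ and every $a\in\Sigma$, create a *pool* $P_{x,a}$ of $N\deg(x)$ points. A choice of one pool per variable thus comprises exactly $B$ points. For every constraint, create $2d\gamma^2N$ *test points*. The set $T$ of all test points has size $2\gamma^2B$. The pools and $T$ are called *classes*, and $P$ is their disjoint union.

A *sample* from a class $X$ is an $m$-tuple of independent uniform points of $X$. We create two kinds of circuits, using a fresh sample each time.

- Let $p$ be a test point whose constraint has the variables $x_1,\dots,x_d$. For every satisfying assignment $(a_1,\dots,a_d)$ of this constraint there is a *check circuit*. It consists of $p$ and one sample from each of $P_{x_1,a_1},\dots,P_{x_d,a_d}$.
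- For every pool point $p$ there is a *backup circuit*. It consists of $p$ and one sample from $T$.

In both cases $p$ is the *head* of the circuit. For the moment we regard a circuit as a tuple with at most $s$ *positions*. The incidence multigraph has one edge per position, so a repeated point yields a cycle of length two.

Since $|\Sigma|^d\le\mu/\gamma^3$ and $\gamma\ge2d$, there are at most $\mu B$ points, at most $\mu B$ circuits, and at most $\mu J$ classes. Every point is the head of at most $\mu$ circuits. Every class $X$ has at least $N$ points, and at most $\mu|X|$ samples are drawn from it.

Finally, we delete every circuit that contains a point of degree greater than $\lambda^3$ or lies on a cycle of length at most $2k$ in the incidence multigraph.

**Lemma 1.** *With probability at least $7/8$, at most $B$ circuits are deleted.*

*Proof.* The expected number of positions holding any fixed point is at most $m\mu+\mu\le\lambda-1$. Distinct positions are independent. By Markov's inequality, a given position therefore holds a point of degree greater than $\lambda^3$ with probability at most $\lambda^{-2}$. There are at most $s\mu B\le\lambda B$ positions. So the first rule deletes at most $B/\lambda\le B/16$ circuits in expectation.

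A cycle of length $2\ell$ is given by distinct positions $y_1,y_1',\dots,y_\ell,y_\ell'$, where $y_i$ and $y_i'$ belong to the same circuit, and $y_i'$ and $y_{i+1}$ hold the same point (indices modulo $\ell$). As a circuit has only one head, we can number the positions so that $y'_\ell$ is not a head.

Choose and reveal these positions in order. There are at most $\lambda B$ choices for $y_1$ and at most $s$ choices for each $y_i'$. Given the positions revealed so far, the expected number of choices for $y_{i+1}$ is at most $\lambda$. The last position closes the cycle with probability at most $1/N$. Hence the expected number of such cycles is at most $B(s\lambda)^\ell/N\le B\lambda^{2\ell}/N$.

The second rule thus deletes at most $k^2B\lambda^{2k}/N\le B/16$ circuits in expectation. Markov's inequality completes the proof. □

**Lemma 2.** *With probability at least $7/8$, the following holds for every class $X$ and every $S\subseteq X$ with $|S|\le|X|/\gamma$. At most $|S|/8$ samples from $X$ have all their entries in $S$.*

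*Proof.* Fix $X$ and a size $j$ with $1\le j\le|X|/\gamma$. Put $z:=j/|X|$ and $i:=\lfloor j/8\rfloor+1$, so that $j<8i$. The probability that some set of size $j$ contains $i$ samples is at most

$$\binom{|X|}{j}\binom{\mu|X|}{i}z^{mi}\le\Big(\frac ez\Big)^{8i}\Big(\frac{8e\mu}{z}\Big)^iz^{mi}=\big(8e^9\mu z^{m-9}\big)^i\le z^i.$$

The last step uses $8e^9\mu\le\gamma^{u+1}\le z^{-(u+1)}$.

We have $z^i\le(8i/N)2^{1-i}$, and each $i$ belongs to at most eight values of $j$. So the sum over all $j$ is at most $256/N$. The sum over all classes is at most $256\mu J/N\le1/8$. □

Lemma 2 stops the propagation within sparsely occupied classes. The densely occupied pools will be decoded into an assignment.

**Lemma 3.** *Suppose that $\phi$ is unsatisfiable and that the conclusion of Lemma 2 holds. Then $|\operatorname{cl}(F)\cap T|\le|T|/2$ for every $F\subseteq P$ with $|F|\le\gamma B$.*

*Proof.* Assume that $F$ violates the claim, and put $L:=2\gamma B=|T|/\gamma$. List the points of $\operatorname{cl}(F)$, beginning with $F$, so that each further point is added by some circuit to the set of its predecessors. Call a listed point *counted* if it is a test point, or if it is among the first $|X|/\gamma$ listed points of its pool $X$.

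As $|T|/2\ge L$, some prefix of the list contains exactly $L$ counted points. For each class $X$, let $S_X$ be the set of counted points of $X$ in this prefix. Then $|S_X|\le|X|/\gamma$ for every class, including $T$. Call a pool $X$ *full* if equality holds. Call a sample from $X$ *trapped* if all its entries lie in $S_X$. By Lemma 2, at most $L/8$ samples are trapped.

At least $L-|F|\ge L/2$ counted points of the prefix were added by circuits, and these circuits are distinct. Let $C$ be such a circuit and $p$ the point it added. All points of $C$ lie in the prefix, and $p$ is the last of them. There are three cases.

- $C$ is a backup circuit. Then its sample lies in $S_T$ and is trapped.
- $C$ is a check circuit and $p$ lies in a pool $X$. Then the sample containing $p$ consists of $p$ and earlier points of $X$, so it is trapped.
- $C$ is a check circuit and $p$ is its head. If one of its $d$ pools is not full, then all points of that pool in the prefix are counted, and its sample is trapped.

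Call a constraint *covered* if it has a satisfying assignment whose $d$ pools are all full. We have shown that at least $L/2-L/8>L/4$ test points belong to covered constraints. Hence more than $J/(4\gamma)$ constraints are covered.

Let $\Lambda_x$ be the set of values $a$ for which $P_{x,a}$ is full. A full pool of $x$ contributes $N\deg(x)/\gamma$ counted points to the prefix, so

$$\sum_x\deg(x)|\Lambda_x|\le\gamma L/N=2d\gamma^2J.$$

Thus, for all but $J/(8\gamma)$ constraints, the sizes of the $d$ lists sum to at most $16d\gamma^3$. Their product is then at most $(16\gamma^3)^d\le\gamma^{4d}$. More than $J/(8\gamma)$ covered constraints have this property.

Assign to each variable $x$ an independent uniform value from $\Lambda_x$, or an arbitrary value if $\Lambda_x$ is empty. The expected number of satisfied constraints exceeds $\gamma^{-4d}J/(8\gamma)\ge\delta J$. This contradicts Theorem 1. □

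**Proposition 1.** *There is a positive integer $b$, depending only on $\beta$, with the following property. Given $\phi$, $k$ and an admissible $\gamma$, we can construct in randomized time polynomial in $\nu$ and $\gamma^k$ a hypergraph on a point set $P$, a nonempty set $T\subseteq P$, and a positive integer $B\le\nu^b\gamma^{bk}$ with $|P|\le\gamma^bB$. The girth is greater than $k$, every circuit has at most $s$ points, and every point lies in at most $\gamma^b$ circuits. Moreover:*

*(a) If $\phi$ is satisfiable, some set of at most $2B$ points grows to all of $P$ within two rounds.*

*(b) If $\phi$ is unsatisfiable, then with probability at least $3/4$ the closure of every set of at most $\gamma B$ points contains at most half of $T$.*

*Proof.* Run the construction above. If more than $B$ circuits are deleted, output instead a single point without circuits, with $T=P$ and $B=1$. This output satisfies (a) trivially. The size, degree and girth bounds hold by construction, and (b) follows from Lemmas 1–3.

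For (a), take the pools selected by a satisfying assignment, together with the heads of all deleted circuits. These are at most $2B$ points. In the first round, the check circuits of the assignment add all missing test points. In the second round, the backup circuits add all missing pool points. □

## 3 Spanners with free links

We turn the hypergraph of Proposition 1 into a graph $H$. For every point $p$, create two *main vertices* $p^-,p^+$ and the *priced edge* $e_p:=\{p^-,p^+\}$. Order every circuit cyclically as $p_1,\dots,p_j$. For each $i$, join $p_i^+$ to $p_{i+1}^-$ by a path with four edges and three new inner vertices. These paths are the *links* of the circuit. Together with the priced edges of its points they form a cycle of length at most $5s$.

For $F\subseteq P$, let $H[F]$ consist of all links and the edges $e_p$ with $p\in F$. If $F$ grows to $P$ within two rounds, then

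$$\operatorname{dist}_{H[F]}(p^-,p^+)\le\sigma:=25s^2\qquad\text{for all }p\in P.\tag{2}$$

Indeed, if $p$ is added in the first round, we walk around the circuit that adds it. For the second round, we do the same and replace each missing priced edge by such a walk. The girth provides a converse.

**Lemma 4.** *If $H[F]$ contains a $p^-$-$p^+$-path that uses at most $k$ links, then $p\in\operatorname{cl}(F)$.*

*Proof.* Suppose that $p\notin\operatorname{cl}(F)$. Then the path and $e_p$ form a cycle $Q$. Let $\mathcal C$ be the set of circuits that have a link on $Q$. As $|\mathcal C|\le k$, the incidence graph $\mathcal I$ between $\mathcal C$ and $P$ is a forest.

We claim that $Q$ contains all links of every $C\in\mathcal C$. Let $p'\in C$, and let $W$ be the set of points in the component of $p'$ after removing the edge $\{C,p'\}$ from $\mathcal I$. Among the links of circuits in $\mathcal C$, exactly two lead from the priced edge of a point in $W$ to that of a point outside $W$. These are the two links of $C$ at $e_{p'}$. A cycle crosses a cut an even number of times, so $Q$ contains both or neither. Going around $C$ proves the claim.

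Consequently, the number of links of $Q$ ending at $(p')^+$ equals the degree of $p'$ in $\mathcal I$, for every point $p'$. This degree is therefore odd if and only if $e_{p'}$ lies on $Q$.

Now remove the points of $\operatorname{cl}(F)$ from $\mathcal I$. The point $p$ has odd degree. Every other remaining point has even degree, because its priced edge is not on $Q$. No circuit has degree one, because it would add a point to $\operatorname{cl}(F)$. So the component of $p$ is a tree with at least one edge and at most one leaf, which is impossible. □

If links were free of charge, this would already give the desired gap. But they far outnumber the priced edges of a good solution. The next section makes their cost negligible.

## 4 Simulating free links in an unweighted graph

Let $q_0$ be the least power of two with $q_0\ge5\gamma^{2b}$. The graph $H$ has at most $\gamma^{2b}B$ links. Hence it has at most $q_0B$ vertices, at most $q_0B$ link edges, and maximum degree at most $q_0$. Let $q$ be the least power of $q_0$ with $q\ge|V(H)|\,q_0^{6k+6}$. Then $\mathbb F_{q_0}$ is a subfield of $\mathbb F_q$, and we set

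$$\Gamma:=\mathrm{SL}_2(\mathbb F_q),\qquad K:=\mathrm{SL}_2(\mathbb F_{q_0})\le\Gamma.$$

Note that $q_0\le|K|\le q_0^3$.

Call a $2\times2$ matrix *elementary* if it is upper or lower triangular with ones on the diagonal. Every element of $\Gamma$ is a product of four elementary matrices. If its lower left entry is nonzero, three factors suffice:

$$\begin{pmatrix}x_1&x_2\\x_3&x_4\end{pmatrix}=\begin{pmatrix}1&(x_1-1)/x_3\\0&1\end{pmatrix}\begin{pmatrix}1&0\\x_3&1\end{pmatrix}\begin{pmatrix}1&(x_4-1)/x_3\\0&1\end{pmatrix}.$$

Otherwise, one elementary column operation makes this entry nonzero. We fix one factorization into four elementary matrices for every element of $\Gamma$.

Every vertex $v$ of $H$ now receives a *frame* $M_v\in\Gamma$. The frames of the main vertices are independent and uniform. For a link from $v$ to $w$, let $M_v^{-1}M_w=E_1E_2E_3E_4$ be the fixed factorization. The inner vertices of the link receive the frames $M_vE_1$, $M_vE_1E_2$ and $M_vE_1E_2E_3$, in this order. If $M_v$ and $M_w$ are both multiplied from the left by the same matrix, then so are these three frames.

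For $g\in\Gamma$, a vertex $v$, and an edge $e=\{v,w\}$ of $H$, define

$$v^g:=(v,\;gM_vK),\qquad e^g:=\{v^g,w^g\}.$$

Let $G_0$ be the simple graph formed by all these vertices and edges. It is a union of $|\Gamma|$ overlapping copies of $H$. With $K_v:=M_vKM_v^{-1}$ we have

$$v^g=v^{g'}\iff g^{-1}g'\in K_v.\tag{3}$$

**Lemma 5.** *The graph $G_0$ has at most $B|\Gamma|$ vertices, and at most $B|\Gamma|$ of its edges are copies of link edges.*

*Proof.* By (3), each vertex of $H$ has $|\Gamma|/|K|\le|\Gamma|/q_0$ distinct copies, and each edge $\{v,w\}$ has $|\Gamma|/|K_v\cap K_w|$.

For a link edge we have $M_w=M_vE$ with $E$ elementary. The $q_0$ elementary matrices over $\mathbb F_{q_0}$ of the same triangular shape as $E$ form a subgroup $U\le K$ whose elements commute with $E$. Thus $M_vUM_v^{-1}=M_wUM_w^{-1}\subseteq K_v\cap K_w$, and the edge has at most $|\Gamma|/q_0$ copies. □

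It remains to show that the overlaps create no useful shortcuts. We use the following random matrix. Choose $\xi,\tau\in\mathbb F_q$ independently and uniformly, and put

$$R:=\begin{pmatrix}1\\\xi\end{pmatrix}\begin{pmatrix}\xi&1\end{pmatrix},\qquad h:=I+\tau R.$$

In characteristic two, $R$ has trace zero and $R^2=0$. Hence $h\in\Gamma$ and $h^{-1}=h$. Let $\Gamma*\Gamma$ be the free product of two copies of $\Gamma$. Let $\pi_h:\Gamma*\Gamma\to\Gamma$ be the homomorphism given by $a\mapsto hah$ on the first factor and by $a\mapsto a$ on the second.

**Lemma 6.** *If $\omega\in\Gamma*\Gamma$ is nontrivial and its reduced word has at most $\ell$ letters, then $\Pr[\pi_h(\omega)=I]\le3\ell/q$.*

*Proof.* We may replace $\omega$ by a conjugate. If it is conjugate to an element of one factor, its image is never $I$. Otherwise, cyclic reduction gives an alternating word $a_1\cdots a_j$ of even length $j\le\ell$ that starts in the first factor and has $a_i\ne I$ for all $i$. Its image is $ha_1ha_2\cdots ha_j$.

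For fixed $\xi$, the trace of this product is a polynomial in $\tau$ of degree at most $j$. The coefficient of $\tau^j$ is

$$\operatorname{tr}(Ra_1\cdots Ra_j)=\prod_{i=1}^j\begin{pmatrix}\xi&1\end{pmatrix}a_i\begin{pmatrix}1\\\xi\end{pmatrix}.$$

If $a_i$ has the rows $(x_1,x_2)$ and $(x_3,x_4)$, the $i$-th factor equals $x_2\xi^2+(x_1+x_4)\xi+x_3$. This is the zero polynomial only if $a_i$ is scalar, and in characteristic two the only scalar matrix in $\Gamma$ is $I$.

So the coefficient vanishes for at most $2j$ values of $\xi$. For every other $\xi$, the trace equals $\operatorname{tr}(I)$ for at most $j$ values of $\tau$. □

A walk in $H$ *touches* a link if it visits one of its inner vertices. The ends of a walk are *tied* if they are equal or are connected within the union of the links that the walk touches.

We call the frames *good* if the following holds. Whenever $v_0,\dots,v_\ell$ is a walk in $H$ with $\ell\le k$, and there are $a_i\in K_{v_i}$ with

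$$a_0\cdots a_\ell=I\qquad\text{and}\qquad a_0\cdots a_i\ne I\quad(0\le i<\ell),\tag{4}$$

the ends of the walk are tied.

**Lemma 7.** *The frames are good with probability at least $3/4$.*

*Proof.* Fix a walk $v_0,\dots,v_\ell$ with $\ell\le k$ whose ends are not tied, so $\ell\ge1$. Fix also $\kappa_0,\dots,\kappa_\ell\in K$, and put $a_i:=M_{v_i}\kappa_iM_{v_i}^{-1}$. We bound the probability of (4).

Let $Y$ consist of $v_0$ and all vertices connected to it within the union of the touched links. Then $v_\ell\notin Y$. Draw $h$ independently of the frames, and replace $M_v$ by $hM_v$ for every main vertex $v\in Y$. The new frames have the same distribution as the old ones. It therefore suffices to bound the probability of (4) for the new frames, conditioned on the old ones.

Every touched link lies entirely inside or entirely outside $Y$. So the replacement turns $a_i$ into $ha_ih$ if $v_i\in Y$, and leaves it unchanged otherwise. Regard $a_i$ as an element of the first factor of $\Gamma*\Gamma$ if $v_i\in Y$, and of the second factor otherwise. Let $\omega_i:=a_0\cdots a_i\in\Gamma*\Gamma$. For the new frames, the products in (4) are the matrices $\pi_h(\omega_i)$.

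If $\omega_i$ is trivial for some $i<\ell$, then (4) fails for every $h$. Assume that this is not the case. The reduced word of $\omega_0$ starts in the first factor. Multiplying a nontrivial reduced word from the right by one letter either makes it trivial or preserves the factor in which it starts. Hence $\omega_{\ell-1}$ starts in the first factor. Since $a_\ell$ belongs to the second factor, $\omega_\ell$ is nontrivial. By Lemma 6, (4) has probability at most $3(k+1)/q$.

There are at most $k\,|V(H)|\,q_0^k\,q_0^{3(k+1)}$ choices for the walk and the $\kappa_i$. The total failure probability is thus at most $3k(k+1)/q_0^{2k+3}\le1/4$. □

For $A\subseteq E(G_0)$ and $g\in\Gamma$, let $F_g(A):=\{p\in P:e_p^g\in A\}$.

**Lemma 8.** *Suppose that the frames are good.*

*(a) The edges $e_p^g$ with $p\in P$ and $g\in\Gamma$ are pairwise distinct.*

*(b) If the ends of $e_p^g$ have distance at most $k$ in $A$, then $p\in\operatorname{cl}(F_g(A))$.*

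*Proof.* (a) Copies of different edges of $H$ are distinct. Suppose that $e_p^g=e_p^{g'}$ with $g\ne g'$. By (3), $a_0:=g^{-1}g'$ lies in $K_{p^-}\cap K_{p^+}$. Then the walk $p^-,p^+$ satisfies (4) with $a_1:=a_0^{-1}$. It touches no link, so its ends are not tied, a contradiction.

(b) A path in $A$ with $\ell\le k$ edges between the ends of $e_p^g$ projects to a walk $p^-=v_0,\dots,v_\ell=p^+$ in $H$. This walk touches at most $k$ links. Let $H'\subseteq H[F_g(A)]$ consist of these links and the priced edges of the points in $F_g(A)$. By Lemma 4, it suffices to connect $p^-$ and $p^+$ in $H'$.

Choose $g_i\in\Gamma$ so that the $i$-th edge of the path is $\{v_{i-1},v_i\}^{g_i}$, and put $g_0:=g_{\ell+1}:=g$. By (3), $a_i:=g_i^{-1}g_{i+1}$ lies in $K_{v_i}$ for $0\le i\le\ell$.

Let $i<j$ be consecutive among the indices at which the sequence $g_0,\dots,g_{\ell+1}$ takes the value $g$. Then $a_i\cdots a_{j-1}=I$, and no shorter nonempty prefix of this product equals $I$. As the frames are good, the ends of the subwalk $v_i,\dots,v_{j-1}$ are tied. So $v_i$ and $v_{j-1}$ are connected in $H'$.

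If $j\le\ell$, then $\{v_{j-1},v_j\}^g\in A$. The edge $\{v_{j-1},v_j\}$ therefore lies on a touched link or is the priced edge of a point in $F_g(A)$. In both cases it belongs to $H'$. Concatenating these connections over all such pairs $i<j$ leads from $v_0$ to $v_\ell$. □

## 5 Inapproximability of sparse spanners

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are constants $\sigma,\alpha>0$ with the following property. Let $k=k(n)$ be a polynomial-time computable integer function with $(\log n)^\epsilon\le k\le\alpha\log n$ for all large $n$. Then a randomized polynomial-time reduction maps every 3-SAT formula $\phi$ to a connected unweighted graph $G$ on $n$ vertices and a nonempty set $E_T\subseteq E(G)$ such that:*

*(a) If $\phi$ is satisfiable, $G$ has a $\sigma$-spanner with at most $2n$ edges.*

*(b) If $\phi$ is unsatisfiable, the following holds with probability at least $1/2$. For every $A\subseteq E(G)$ with $|A|\le n^{1+\alpha/k}$, at least a quarter of the edges in $E_T$ have their ends at distance greater than $k$ in $A$. In particular, every $k$-spanner has more than $n^{1+\alpha/k}$ edges.*

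*Proof.* We use the preceding sections with $\beta:=1-\epsilon/2$ and $\sigma$ as in (2). Put $n_0:=3B|\Gamma|$. Since $|\Gamma|\le q^3$ and $q\le|V(H)|q_0^{6k+7}$, there is an integer $b'$, depending only on $\epsilon$, with $n_0\le\nu^{b'}\gamma^{b'k}$. Choose $\alpha\le1/(4b')$ so small that $2^{1/(4b'\alpha)}\ge\gamma_0$.

By padding $\phi$ we may assume that $\nu$ is large. Set

$$n:=\nu^{2b'},\qquad k:=k(n),\qquad\gamma:=\lfloor\nu^{1/k}\rfloor.$$

The number $y:=n^{1/(4b'k)}$ is at least $\gamma_0$, because $k\le\alpha\log n$. Therefore

$$\gamma=\lfloor y^2\rfloor\ge12y\ge12\,n^{\alpha/k},\tag{5}$$

and also $\gamma\ge\gamma_0$. From $k\ge(\log\nu)^\epsilon$ we get $5d\log\gamma\le5d(\log\nu)^{1-\epsilon}\le(\log\nu)^\beta$, so $\gamma$ is admissible. Finally, $\gamma^k\le\nu$. Hence $n_0\le n$, and $G_0$ can be constructed in polynomial time.

Take $z:=\lfloor n/n_0\rfloor$ disjoint copies of $G_0$, so that $n/2\le zn_0\le n$. By Lemma 5, they have at most $n/3$ vertices in total. Add isolated vertices until there are $n$ vertices, and connect the components by fewer than $n$ new edges, all of them bridges. This is $G$. The bridges create no new path between the ends of an old edge. Let $E_T$ consist of the edges $e_p^g$ with $p\in T$ and $g\in\Gamma$, in all copies of $G_0$.

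Suppose that $\phi$ is satisfiable, and let $F$ be the set from Proposition 1(a). Select all new edges. In each copy of $G_0$, select $e^g$ for every edge $e$ of $H[F]$ and every $g\in\Gamma$. By Lemma 5, we have selected at most $n+z(B+2B)|\Gamma|\le2n$ edges. Every other edge has the form $e_p^g$, and by (2) its ends are joined by at most $\sigma$ selected edges. This proves (a).

Suppose that $\phi$ is unsatisfiable. With probability at least $1/2$, the conclusion of Proposition 1(b) holds and the frames are good. Let $|A|\le n^{1+\alpha/k}$. By (5),

$$|A|\le\gamma n/12\le\tfrac12\,\gamma B\cdot z|\Gamma|.$$

Each of the $z|\Gamma|$ choices of a copy of $G_0$ and an element $g\in\Gamma$ defines a set $F_g(A)$. By Lemma 8(a), the sizes of these sets sum to at most $|A|$. So at least half of them have at most $\gamma B$ points. For each such set, at least half of the points $p\in T$ lie outside its closure. By Lemma 8(b), the ends of the corresponding edges $e_p^g$ have distance greater than $k$ in $A$. This proves (b). □

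In the following corollaries, algorithms may be randomized with bounded error. *The promise* is that the input graph has a $\sigma$-spanner with at most $2n$ edges.

**Corollary 1.** *Let $\epsilon,\sigma,\alpha,k$ be as in Theorem 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a $k$-spanner with at most $n^{1+\alpha/k}$ edges under the promise. In particular, the minimum $k$-spanner problem cannot be approximated within a factor $\frac12n^{\alpha/k}$.*

*Proof.* Run the algorithm a few times on $G$, and accept if it returns a $k$-spanner of this size. Satisfiable formulas are accepted with probability at least $0.9$, and unsatisfiable ones with probability at most $1/2$. □

For comparison, the greedy algorithm has approximation factor $\mathcal O(n^{2/k})$.

**Corollary 2.** *There is an absolute constant $\sigma$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a spanner with $\mathcal O(n)$ edges and stretch $o(\log n)$ under the promise.*

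*Proof.* Suppose that the algorithm returns at most $2^jn$ edges for a fixed integer $j\ge1$. Apply Corollary 1 with $\epsilon=1/2$ and $k=\lfloor(\alpha/j)\log n\rfloor$. □

A spanner of smaller stretch is also a $\lceil(\log n)^\epsilon\rceil$-spanner. For $k\le(\log n)^\epsilon$, Corollary 1 therefore excludes $n\cdot2^{(\alpha/2)(\log n)^{1-\epsilon}}$ edges. The only obstacle to a stronger bound is the range of $\delta$ in Theorem 1. The *sliding scale conjecture* [4, 11] asserts that the theorem holds, with one constant $d$, for all $\delta\in[\nu^{-\eta},\frac12]$ and some fixed $\eta>0$.

**Corollary 3.** *If the sliding scale conjecture is true, then Theorem 2 and Corollary 1 hold with absolute constants $\sigma,\alpha$ throughout the range $\sigma\le k\le\alpha\log n$.*

*Proof.* The lower bound on $k$ was only used to show that $\gamma\le\nu^{1/k}$ is admissible. Under the conjecture, $k\ge5d/\eta$ suffices. Increase $\sigma$ to this value if necessary. □

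Several ingredients have predecessors. Andrews [3] replicates a constraint system at random in order to exclude short unintended paths, and Section 2 follows this idea. Constraint systems of large girth also underlie [9]. The backup circuits resemble the feedback in Chen's reduction for target set selection [7], and bounding a propagation process by the sparsity of small sets is a standard argument (see [8]). Counting the zeros of a matrix word is used in [14] to bound the girth of random Cayley graphs. Lemma 6 is a variant of the known fact that these matrix groups satisfy no short identity with constants [5].

What we add is the choice of frames along the links. It lets many copies share each link edge (Lemma 5), while every copy still has to pay for its own priced edges (Lemma 8).

## 6 Application: uniform cost-distance networks with many roots

We are given a graph $G$ with edge costs $c:E(G)\to\mathbb R_{\ge0}$, and pairs $(r_i,t_i)$ of roots and sinks with delay weights $w_i\ge0$. All pairs may use the same edges. The *uniform cost-distance network problem* asks for a set $A\subseteq E(G)$ that connects every pair and minimizes

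$$c(A)+D(A),\qquad\text{where }D(A):=\sum_iw_i\operatorname{dist}_{(A,c)}(r_i,t_i).\tag{6}$$

If all roots coincide, this is the problem of [16]. For positive weights it is the uniform buy-at-bulk problem in which a flow $f>0$ costs $1+f$ per unit of length.

A *$(\rho_1,\rho_2)$-approximation* returns a solution whose value (6) is at most $\rho_1c(A^*)+\rho_2D(A^*)$ for every feasible $A^*$. With a single root, both factors can be constant [16, Theorem 2]. For many roots, the following is the argument of Mansour and Peleg [20] with more recent spanners. It ignores the delay weights.

**Proposition 2.** *For every integer $j\ge2$ there is a polynomial-time $(\mathcal O(n^{1/j}),3j)$-approximation.*

*Proof.* Compute a 2-approximate Steiner forest for the pairs [1]. For each of its trees, consider the metric closure on the terminals of that tree. A minimum spanning tree in this metric costs at most twice as much as the tree. By [6], we can compute a spanner of the metric with stretch at most $3j$ and cost $\mathcal O(n^{1/j})$ times that of a minimum spanning tree. Replace all spanner edges by shortest paths in $G$ and return their union. □

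Knowing the weights does not change the shape of this trade-off.

**Theorem 3.** *Let $\epsilon,\sigma,\alpha,k$ be as in Theorem 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the uniform cost-distance network problem has no polynomial-time $\big(\frac15n^{\alpha/k},\frac{k}{8\sigma}\big)$-approximation. This holds even for unit edge costs and equal delay weights.*

*Proof.* Take $G$ and $E_T$ from Theorem 2, and put $Z:=\lfloor n^{1+\alpha/k}\rfloor$. The pairs are the ends of the edges in $E_T$, each with weight $4Z/(k|E_T|)$.

In case (a), some solution has connection cost at most $2n$ and delay cost at most $4\sigma Z/k$. The algorithm then returns a value of at most $\frac25n^{1+\alpha/k}+\frac12Z\le Z$.

If the conclusion of (b) holds, every solution has more than $Z$ edges, or at least a quarter of the pairs have distance greater than $k$. In both cases its value exceeds $Z$. So the algorithm decides 3-SAT as in Corollary 1. □

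Under the same assumption, a constant factor on the connection cost thus forces a factor $\Omega(\log n)$ on the delay cost. Proposition 2 attains this with $j=\lceil\log n\rceil$. The two factors are balanced by $k=\lfloor\alpha\log n/\log\log n\rfloor$ in Theorem 3 and by $j=\lceil2\log n/\log\log n\rceil$ in Proposition 2. At this point of the trade-off, both bounds give the approximation factor $\Theta(\log n/\log\log n)$ for (6).

## 7 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the worst-case size $n^{1+\Theta(1/k)}$ of a $k$-spanner is also the best size that an efficient algorithm can guarantee for $(\log n)^\epsilon\le k\le\alpha\log n$, even on graphs that have a spanner of linear size and constant stretch. In the same range, the weight-oblivious spanner algorithm for uniform cost-distance networks with many roots is optimal up to the constants in its trade-off.

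The least stretch $\sigma$ for which such a promise remains useless is unknown. A promised 2-spanner can be exploited with a logarithmic loss in size [19], so $\sigma=3$ is the natural next case. It is also open whether the reduction can be derandomized, and whether Corollary 3 holds without the sliding scale conjecture.
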